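# When Does the Sparse Group Fused Lasso Return a Single Segment?

Claude

*Autonomous unpublished manuscript*

### A Complete Problem for Convex Quadratic Feasibility

**Abstract.** The sparse group fused lasso (SGFL) segments a multivariate regression model by combining a lasso penalty with an $\ell_2$ total variation penalty. Degras (2019) left open the problem of finding the least total variation penalty at which the fit has no change point. Without the lasso penalty, this threshold is read off from cumulative sums. This article shows that with both penalties, comparing the threshold with a given number is polynomial-time equivalent to deciding whether an arbitrary system of convex quadratic inequalities is feasible. The equivalence already holds for the identity design, unit weights and penalties, and bounded data with logarithmically many digits. It persists when the coefficients of the quadratic system are specified by arithmetic circuits. In particular, both problems are PosSLP-hard, which strengthens a theorem of Tarasov and Vyalyi on semidefinite programming. A two-valued bivariate signal is presented whose threshold exceeds 1 by a doubly exponentially small amount.

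## 1 Introduction

Penalized regression models are usually fitted along a path of regularization parameters, starting at the value where the fit ceases to be trivial. For most penalties this value has a simple formula. In model segmentation it also marks the boundary between reporting a change and reporting none.

This work considers the time-varying linear model $y_t=X_t\beta_t+\varepsilon_t$, with $y_t\in\mathbb R^d$, $X_t\in\mathbb R^{d\times p}$ and $1\le t\le T$. To obtain sparse and piecewise constant estimates, the SGFL of Degras (2019) minimizes

$$F(\beta)=\frac12\sum_{t=1}^T\|y_t-X_t\beta_t\|^2+\lambda_1\sum_{t=1}^T\|\beta_t\|_1+\lambda_2\sum_{t=1}^{T-1}w_t\|\beta_{t+1}-\beta_t\|, \tag{1}$$

where $w_t>0$ and $\|\cdot\|$ is the Euclidean norm. Let $\lambda_{2\max}(\lambda_1)$ be the least $\lambda_2\ge0$ for which $F$ has a minimizer that is constant in time. Degras expresses this threshold as a min-max problem and leaves its solution to future research.

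That problem looks very special: its constraints form a chain, and each involves a single time or two consecutive times. We ask whether this structure makes it easier to solve exactly than a general convex problem with quadratic constraints. It does not.

### Related work

We begin with some terminology. A *circuit* computes integers from the constant 1 by a sequence of additions, subtractions and multiplications. A circuit of size $O(L)$ can produce $2^{2^L}$. The problem PosSLP asks whether the output of a circuit is positive. It captures the power of polynomial-time computation with exact arithmetic at unit cost (Allender et al., 2009), and it is not known to be solvable in polynomial time on a Turing machine. All reductions below are deterministic, polynomial-time and many-one. A prime denotes transposition.

**Endpoints of regularization paths.** For the group fused lasso ($\lambda_1=0$), the threshold is the largest weighted norm of a cumulative sum of residuals; see Bleakley and Vert (2011). With an $\ell_1$ total variation penalty, it is the value of a linear program. For the sparse group lasso, which also mixes $\ell_1$ and $\ell_2$ norms, it can be calculated exactly by sorting (Ndiaye et al., 2016). The lower bounds of Mairal and Yu (2012) and Bento et al. (2018) concern the number of breakpoints on a path. Our results concern only the first breakpoint.

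**Exact convex optimization.** A convex quadratic function can be minimized exactly over a polyhedron in polynomial time (Kozlov et al., 1980). With many quadratic constraints, examples attributed to Khachiyan show that doubly exponential magnitudes occur. See Ramana (1997), and Slot et al. (2025) for a recent account.

The closest result to ours is the reduction of PosSLP to semidefinite feasibility by Tarasov and Vyalyi (2008). They bound the value of one monotone circuit through inequalities such as $x_i\ge x_j^2/2$. To bound a second circuit from the other side, they use Ramana's dual program, which is not a system of convex quadratic inequalities. Bodirsky et al. (2025) reduce stochastic games to semidefinite feasibility, also with matrix constraints. We are not aware of an earlier proof of PosSLP-hardness for convex quadratic inequalities alone.

Two devices that we use are known. One replaces an infinitesimal by a doubly exponentially small number (Basu et al., 2006). The other simulates a circuit on scaled-down values through second-order terms; related constructions appear in Etessami and Yannakakis (2009) and Miltzow and Schmiermann (2021).

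### The single-segment problem

Let $\bar\beta$ minimize the pooled lasso objective $\frac12\sum_t\|y_t-X_tb\|^2+T\lambda_1\|b\|_1$. Then $F$ has a constant minimizer if and only if $(\bar\beta,\dots,\bar\beta)$ is a minimizer. By the subgradient conditions, this holds if and only if there are vectors $v_0,\dots,v_T\in\mathbb R^p$ with $v_0=v_T=0$ and

$$X_t'(y_t-X_t\bar\beta)+v_t-v_{t-1}\in\lambda_1\,\mathrm{sgn}(\bar\beta)\quad(1\le t\le T),\qquad \|v_t\|\le\lambda_2w_t\quad(1\le t<T). \tag{2}$$

Here sgn acts on each coordinate and $\mathrm{sgn}(0)=[-1,1]$. The *single-segment problem* is to decide, for rational inputs, whether (2) is feasible, that is, whether $\lambda_2\ge\lambda_{2\max}(\lambda_1)$.

The *quadratic feasibility problem* is to decide whether some real vector $\zeta$ satisfies

$$\|A_j\zeta\|^2+b_j'\zeta+c_j\le0\quad\text{for all }j, \tag{3}$$

where the $A_j,b_j,c_j$ have integer entries written in binary. In its *circuit version*, the entries are outputs of circuits and may have exponentially many digits.

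**Remark 1 (Format).** Every rational system of convex quadratic inequalities can be put in the form (3) in polynomial time. Diagonalize each quadratic form over $\mathbb Q$, write each coefficient $a/b$ as $ab/b^2$, split $ab$ into squares using its binary expansion, and clear denominators.

### Contributions and organization of the paper

1. We prove that the single-segment problem, quadratic feasibility, and its circuit version are equivalent (Theorem 2). The whole instance is encoded in the responses $y_t$, with $X_t=I$ and $w_t=\lambda_1=\lambda_2=1$.

2. The main ingredient is a system of ball constraints with small coefficients whose *only* solution records an arithmetic computation (Theorem 1). It supplies two-sided bounds without semidefinite duality.

3. We give an explicit signal with $p=2$ and $T=2n+1$ for which $\lambda_{2\max}=1+2^{-\Theta(2^n)}$.

Section 2 outlines the reduction. Section 3 gives its details and states the main result. Section 4 treats the bivariate example, and Section 5 discusses extensions and open questions. The two theorems are proved in Appendices A and B.

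## 2 Reduction overview

### Reduction strategy

In a coordinate where $\bar\beta$ vanishes, (2) confines the increment of $v_t$ to an interval. If the interval is long, only one of its endpoints matters. The SGFL thus provides a sequence of balls joined by one-sided links, which motivates the following definition.

A *monotone system* is a list of constraints $G_k\le0$, $1\le k\le m$, where $G_k$ is a function on $\mathbb R^{S_k}$ and $S_k$ is a finite set called its *support*. A solution consists of one vector $x_k\in\mathbb R^{S_k}$ per constraint such that

$$G_k(x_k)\le0,\qquad x_{k+1,i}\le x_{k,i}\quad\text{for } i\in S_k\cap S_{k+1}.$$

A variable may therefore decrease from one constraint to the next. We use two kinds of monotone systems.

- In a *ball system*, each $G_k(x)$ is $\|x\|^2$ plus an affine function. The coefficients are fractions with a common denominator, and the numerators and denominator are written in unary.
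- In a *flat system*, each constraint is either $e_k'x\le N_k$, where $e_k$ has entries in $\{0,\pm1\}$, or $\|x\|^2\le N_k$. The integers $N_k$ are given by a circuit. The system is *stable* if sufficiently small real perturbations of the $N_k$ do not change whether it is feasible.

The reduction starts from the circuit version of (3).

> **Step 1.** Convert (3) into a stable flat system. All large numbers are now right-hand sides.
>
> **Step 2.** Shrink the system until its half-spaces can be replaced by balls. Generate the shrunken right-hand sides by a rational recursion on a circle.
>
> **Step 3.** Enforce this recursion by further balls, which yields a ball system.
>
> **Step 4.** Write the ball system as the optimality conditions (2) of a denoising problem.

The difficulty lies in Step 3. An equation such as $x_2=x_1^2$ is convex in only one of its two directions. We choose the recursion so that its result is also a zero of a strongly convex quadratic whose gradient there is small. Adding a multiple of this quadratic makes both directions of every equation convex, while barely changing their linearizations.

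## 3 Reduction details

### 3.1 Small parameters

**Lemma 1.** *There is an absolute integer $c$ with the following property. Consider a system of polynomial equations and inequalities in real unknowns and a parameter $\epsilon$, described by circuits of total size $L$. The system is either feasible for all $\epsilon\in(0,2^{-2^{cL}}]$ or infeasible for all such $\epsilon$.*

*Proof.* Introducing an unknown for each operation gives a system of degree two with bounded integer coefficients in $O(L)$ unknowns. By quantifier elimination (Basu et al., 2006, Theorem 14.16), feasibility is determined by the signs of finitely many integer polynomials in $\epsilon$ whose coefficients have $2^{O(L)}$ bits. By Cauchy's bound, their nonzero roots have modulus at least $2^{-2^{O(L)}}$. $\square$

Hence, if a system has the desired answer for all sufficiently small $\epsilon$, we can substitute a value whose reciprocal is computed by a circuit of size $O(L)$. We call this *fixing* $\epsilon$.

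### 3.2 Flat systems

**Lemma 2.** *From an instance of the circuit version of (3), one can construct in polynomial time a stable flat system with the same answer.*

*Proof.* System (3) is feasible if and only if it remains so, for all small $\epsilon$, after adding $\epsilon\|\zeta\|^2\le1$. By fixing $\epsilon$, we may impose $\|\zeta\|^2\le R$, with $R$ given by a circuit.

*Reduction to balls.* Introduce unknowns $u$ and $\omega_j$, standing for $\epsilon\zeta$ and $A_j\zeta$, with a new parameter $\epsilon$. Impose $\|u\|^2\le\epsilon^2R$ and then, for each $j$ in turn,

$$
\begin{aligned}
\|u\|^2+\|\omega_j\|^2+\epsilon^{-1}b_j'u+c_j&\le\epsilon,\\
\|u\|^2+\|\omega_j\|^2\pm\epsilon^{-2}\big(\omega_j-\epsilon^{-1}A_ju\big)_r&\le\epsilon^{-1}\quad\text{for each row }r\text{ and both signs}.
\end{aligned}
$$

A solution of (3) with $\|\zeta\|^2\le R$ gives a solution of these inequalities for all small $\epsilon$. Conversely, the inequalities imply for $\zeta=u/\epsilon$ that

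$$\|\zeta\|^2\le R,\qquad \|\omega_j-A_j\zeta\|_\infty\le\epsilon,\qquad \|\omega_j\|^2+b_j'\zeta+c_j\le\epsilon .$$

If they are feasible for arbitrarily small $\epsilon$, compactness gives a solution of (3).

Fix $\epsilon$ and complete squares. With $\xi$ collecting all unknowns, we obtain an ordinary system

$$\sum_{i\in U_k}(\xi_i-o_{k,i})^2\le\rho_k\qquad(1\le k\le K), \tag{4}$$

whose constants are quotients of integers given by circuits. For each $i$, the set $\{k:i\in U_k\}$ is an interval.

*Reduction to one-sided links.* For $i\in U_k$, introduce a pair of variables $x^{+}_{(k,i)},x^{-}_{(k,i)}$. The pair is *opened* by the constraint $x^++x^-\le0$ and *closed* by the constraint $-x^+-x^-\le0$. It belongs to the supports of these two constraints and of all those in between. Since neither variable can increase, the two are constant and opposite throughout this range.

Set $U_0=\emptyset$. For $k=1,\dots,K$, list the following constraints in order:

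1. the openings of the pairs $(k,i)$, $i\in U_k$;
2. for $i\in U_{k-1}\cap U_k$, the two inequalities expressing $x^+_{(k,i)}-x^+_{(k-1,i)}=o_{k-1,i}-o_{k,i}$;
3. the closings of the pairs $(k-1,i)$, $i\in U_{k-1}$;
4. the constraint $\|x\|^2\le2\rho_k$, whose support consists exactly of the pairs $(k,i)$.

Finally, close the pairs $(K,i)$. The substitution $x^\pm_{(k,i)}=\pm(\xi_i-o_{k,i})$ and the interval property show that this monotone system is equivalent to (4).

*Stability.* Increase all right-hand sides by $2\epsilon$. The solution set is compact. Indeed, each pair is bounded at its constraint of type 4. Monotonicity and the bound on its sum then bound it at its opening and closing, and hence in between.

These compact sets are nested, so they are nonempty for all $\epsilon>0$ if and only if the unrelaxed system is feasible. Fix $\epsilon$, and increase the original right-hand sides by $\epsilon$ only. The answer is preserved and is insensitive to perturbations of size $\epsilon$. Multiplying the variables by a positive common denominator makes the right-hand sides integers. $\square$

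### 3.3 Arithmetic on a circle

A *circle program* with $n$ gates consists of integers $a_{kj}$, $1\le j<k\le n$, and a number $\theta>0$. We require that $1/\theta$ be an integer, written in unary, that bounds every row sum and column sum of $(|a_{kj}|)$. Given a *seed* $s\in(0,1/2]$, the program computes

$$h_1=s,\qquad h_k=\theta\sum_{j<k}a_{kj}\tau_j\ \ (k\ge2),\qquad \sigma_k=\frac{h_k}{1+h_k^2},\qquad\tau_k=\frac{h_k^2}{1+h_k^2}. \tag{5}$$

Each point $(\sigma_k,\tau_k)$ lies on the circle $\sigma^2+\tau^2=\tau$. Write $z(s)=(\sigma_k,\tau_k)_{k\le n}$. By induction, $\|z(s)\|_\infty\le s$.

A *programmed system* is a circle program together with a monotone system of the form

$$\|x\|^2+e_k'x\le\gamma_k(z(s))\qquad(1\le k\le m). \tag{6}$$

Here $e_k$ has entries in $\{0,\pm1\}$, and $\gamma_k$ is a linear form whose coefficients are multiples of $\theta/4$ in $[-1,1]$.

**Lemma 3.** *From a stable flat system, one can construct in polynomial time a programmed system that has the same answer for every seed.*

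*Proof.* Let $V_0=1,V_1,\dots,V_g$ be the successive values of the circuit. Each right-hand side $N_k$ is some $V_{i(k)}$. Put $\tau(h)=h^2/(1+h^2)$ and

$$a*b=\theta\big(\tau(a+b)-\tau(a-b)\big).$$

This operation uses two gates. If $a=\alpha(V+o(1))$ and $b=\alpha(W+o(1))$ as $\alpha\to0$, then $a*b=4\theta\alpha^2(VW+o(1))$.

Start from $\eta_{0,0}=\epsilon$. For $0\le i\le l\le g$, set $\eta_{l+1,i}=\eta_{l,i}*\eta_{l,0}$. For $l<g$, also set

$$\eta_{l+1,l+1}=\begin{cases}\eta_{l,i}*\eta_{l,j}&\text{if }V_{l+1}=V_iV_j,\\(\eta_{l,i}\pm\eta_{l,j})*\eta_{l,0}&\text{if }V_{l+1}=V_i\pm V_j.\end{cases}$$

This takes $n_0=O((g+1)^2)$ gates, and we choose $\theta=1/(6n_0)$. By induction, as $\epsilon\to0$,

$$\eta_{l,i}=\alpha_l\,(V_i+o(1)),\qquad\text{where }\alpha_0=\epsilon,\quad \alpha_{l+1}=4\theta\alpha_l^2 .$$

Replace each linear constraint of the flat system by $\|x\|^2+e_k'x\le\eta_{g,i(k)}$, and each quadratic constraint by $\|x\|^2\le\eta_{g+1,i(k)}/(4\theta)$. With $x=\alpha_g\xi$, these read

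$$\alpha_g\|\xi\|^2+e_k'\xi\le N_k+o(1),\qquad\|\xi\|^2\le N_k+o(1).$$

If the flat system is feasible, stability provides a solution with slack in each of these constraints. It solves the new system for all small $\epsilon$. If the flat system is infeasible, stability and $\alpha_g\|\xi\|^2\ge0$ show that the new system is infeasible for all small $\epsilon$.

The gates can be described by polynomial equations. Lemma 1 therefore gives a polynomially bounded $M$ such that the two systems have the same answer whenever $0<\epsilon\le2^{-2^M}$.

Now place $M$ further gates in front, with $h_1=s$ and $h_{k+1}=\theta\tau_k$, and use $\epsilon=\theta\tau_M$. Then $0<\epsilon\le2^{-2^M}$ for every seed. The input of each of the $n_0$ later gates is $\theta$ times a signed sum of at most six earlier $\tau_j$. The row and column sums are thus at most $1/\theta$, as required. $\square$

### 3.4 Enforcing the recursion

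The gates (5) satisfy the identities

$$\tau_k=h_k\sigma_k,\qquad\sigma_k=h_k(1-\tau_k),\qquad\sigma_k^2+\tau_k^2=h_k\sigma_k. \tag{7}$$

The first two determine the gate. The third is redundant, and summing it over $k$ gives the strongly convex quadratic announced in Section 2. This leads to the following result, proved in Appendix A.

**Theorem 1.** *From a circle program, one can construct in polynomial time a seed $s$ and a ball system that has exactly one solution, whose coordinates include those of $z(s)$. Given also a system (6), one can extend this ball system in polynomial time to one that is feasible if and only if (6) is feasible for that seed.*

### 3.5 From ball systems to data

A *simple instance* of the SGFL has $X_t=I_p$ and $w_t=\lambda_1=\lambda_2=1$, and its responses have entries in $[0,3]$ with at most $\log_2p$ binary digits after the point. Its objective is strongly convex, so its minimizer is unique.

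**Lemma 4.** *From a ball system, one can construct in polynomial time a simple instance whose minimizer is constant in time if and only if the system is feasible.*

*Proof.* Multiply the variables by twice the common denominator. The constraints become $\|x+o_t\|^2\le\rho_t$, $1\le t\le m$, with polynomially bounded integers $o_{t,i}$ and $\rho_t$. Let $\Lambda$ be the least power of two with

$$\Lambda\ge2\max_t\max(\|o_t\|_\infty,|\rho_t|,1).$$

We first take $T=2m$ and $\lambda_1=\lambda_2=\Lambda$. Put $S_t=\emptyset$ for $t=0$ and $t>m$.

There is one *main* coordinate for each $i\in\bigcup_tS_t$, with responses

$$y_{t,i}=\begin{cases}\Lambda+o_{t-1,i}-o_{t,i}&\text{if }i\in S_{t-1}\cap S_t,\\0&\text{otherwise.}\end{cases}$$

These lie in $[0,2\Lambda]$ and vanish at least half of the time. The pooled lasso soft-thresholds the time average at level $\Lambda$, so $\bar\beta_i=0$.

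There are also $2\Lambda^2$ *auxiliary* coordinates. For $1\le t\le m$, let $\chi_t\in\{0,1\}^{2\Lambda^2}$ have exactly $\Lambda^2-\rho_t$ ones. Put $\chi_t=0$ for other $t$. The auxiliary responses are $2\Lambda\mathbf 1+\chi_{t-1}-\chi_t$. Their average is $2\Lambda\mathbf 1$, so $\bar\beta$ equals $\Lambda$ in these coordinates, and (2) forces the auxiliary part of $v_t$ to equal $\chi_t$.

For $t\le m$, the norm condition in (2) now says that the main part of $v_t$ has squared norm at most $\rho_t$. Write $x_{t,i}=v_{t,i}-o_{t,i}$ for $i\in S_t$. The inclusions in (2) become

$$-2\Lambda\le x_{t,i}-x_{t-1,i}\le0\quad\text{if }i\in S_{t-1}\cap S_t,\qquad|v_{t,i}-v_{t-1,i}|\le\Lambda\quad\text{otherwise}.$$

A solution of (2) thus gives a solution of the ball system.

Conversely, given a solution of the ball system, set $v_{t,i}=x_{t,i}+o_{t,i}$ on $S_t$ and $v_{t,i}=0$ in the other main coordinates. Then $|v_{t,i}|\le\Lambda/2$ and $|x_{t,i}|\le\Lambda$, so all conditions hold.

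Finally, divide the responses and both penalties by $\Lambda$. This only rescales the minimizer, and it gives a simple instance because $\Lambda\le p$. $\square$

### 3.6 Main result

The four steps combine into the following classification, proved in Appendix B.

**Theorem 2.** *The following problems are equivalent under polynomial-time many-one reductions:*

*(a) the single-segment problem for arbitrary rational responses, designs, weights and penalties;*

*(b) the single-segment problem for simple instances;*

*(c) quadratic feasibility;*

*(d) the circuit version of quadratic feasibility.*

*Each of the following reduces to all four: PosSLP; the feasibility of linear inequalities whose coefficients are given by circuits; and the comparison $\sum_i\sqrt{a_i}\ge k$ for positive integers $a_i,k$.*

## 4 A bivariate example

The instances of Section 3 have large dimension. The extreme sensitivity behind them is already present for $p=2$, where an alternating signal produces a version of Khachiyan's repeated squaring.

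**Proposition 1.** *Let $T=2n+1$ with $n\ge1$, $X_t=I_2$ and $w_t=1$. Let $y_t=(3,0)'$ for odd $t$ and $y_t=(0,3)'$ for even $t$. Then*

$$4^{\,1-2^n}\le\lambda_{2\max}(2)^2-1\le2^{-2^n}.$$

*Proof.* Both time averages lie in $[0,2]$, so $\bar\beta=0$. Let $-b_t$ be the coordinate of $v_t$ in which $y_t$ is nonzero, and let $a_t$ be the other coordinate, with $a_0=b_0=0$. Conditions (2) read

$$1\le a_{t-1}+b_t\le5,\qquad|a_t+b_{t-1}|\le2,\qquad a_t^2+b_t^2\le\lambda_2^2,$$

with $a_T=b_T=0$. Clipping all $a_t,b_t$ to $[0,1]$ preserves these conditions. We may then lower $b_t$ to $1-a_{t-1}$. Hence $\delta=\lambda_{2\max}(2)^2-1$ satisfies

$$\delta=\min_a\ \max_{1\le t\le2n}\big\{a_t^2+(1-a_{t-1})^2-1\big\},\qquad a_t\in[0,1],\quad a_0=0,\quad a_{2n}=1.$$

This convex problem is invariant under $a_t\mapsto1-a_{2n-t}$. We may therefore impose $a_n=1/2$ and keep only the terms $t\le n$.

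For the upper bound, take $a_t=2^{-2^{n-t}}$ for $1\le t\le n$. The first term equals $2^{-2^n}$, and the others equal $a_{t-1}^2-a_{t-1}\le0$.

For the lower bound, take a minimizer $a$ and note that $\delta\ge a_1^2\ge0$. Put $\bar a_t=2(\delta/4)^{2^{-t}}$. This sequence is nondecreasing, and $a_1\le\sqrt\delta=\bar a_1$. Suppose that $\bar a_n<1/2$. If $a_{t-1}\le\bar a_{t-1}$ for some $2\le t\le n$, then

$$a_t^2\le\delta+2\bar a_{t-1}-\bar a_{t-1}^2\le2\bar a_{t-1}=\bar a_t^2 .$$

By induction $a_n<1/2$, a contradiction. Thus $\bar a_n\ge1/2$, which is the lower bound. $\square$

With $T=13$ observations, the threshold already rounds to 1 in double precision. Yet for every odd $T\ge3$, the fit at $(\lambda_1,\lambda_2)=(2,1)$ has a change point.

## 5 Discussion

This paper has shown that deciding whether the SGFL reports any change is exactly as hard as convex quadratic feasibility. The question is easy when $\lambda_1=0$, and also when the total variation is measured in the $\ell_1$ norm. The difficulty comes from the interaction of the two penalties: the Euclidean norm supplies the balls, and the lasso supplies the links between them.

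The result concerns exact answers in the worst case. By (2), $\lambda_{2\max}(\lambda_1)$ is the minimum of $\max_t\|v_t\|/w_t$ over a rational polytope. The ellipsoid method approximates it within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$ (Grötschel et al., 1988), which suffices for choosing a grid of penalties. An exact polynomial-time comparison, in contrast, would solve every problem listed in Theorem 2.

### Extensions

**Checking optimality.** The last step of the hybrid algorithm of Degras (2019) tests, up to a tolerance, whether the current vector minimizes $F$. Lemma 4 shows that the exact test is at least as hard as quadratic feasibility. This holds even for a candidate that is constant in time and has entries in $\{0,1\}$. The same lower bound applies to finding the exact segmentation.

**Elastic net penalty.** With the identity design, adding $\frac\kappa2\sum_t\|\beta_t\|^2$ to (1) divides the minimizer by $1+\kappa$, because both penalties in (1) are positively homogeneous. The segmentation is unchanged, so a ridge term does not remove the hardness.

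### Future lines of research

**Fixed dimension.** Our reduction lets $p$ grow. Proposition 1 shows that polynomially many digits of the threshold do not settle the comparison when $p=2$, but the complexity of that case remains open.

**Individual change points.** We do not know whether deciding that a *given* time is a change point reduces to quadratic feasibility.

## Appendix A. Proof of Theorem 1

**Quadratic identities.** Regard $z=(\sigma_k,\tau_k)_{k\le n}$ as an unknown and the $h_k$ as the affine functions of $z$ given in (5). Define

$$q(z)=\sum_{k=1}^n(\sigma_k^2+\tau_k^2-h_k\sigma_k).$$

List the polynomials $\pm(\tau_k-h_k\sigma_k)$ and $\pm(\sigma_k-h_k+h_k\tau_k)$ as $r_1,\dots,r_{4n}$. Put $\nu=4n+1$ and $r_0=r_\nu=0$, and set

$$P_j=\frac4\theta\big(2(\nu+1-j)\,q+r_j\big)\qquad(0\le j\le\nu).$$

By (7), every $P_j$ vanishes at $z(s)$. The seed occurs only in terms of degree at most one.

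Consider the symmetric matrices of the quadratic parts. That of $q$ has unit diagonal, and that of each $r_j$ has zero diagonal. In all these matrices, the off-diagonal entries are multiples of $\theta/2$, and their absolute values sum to at most $1/2$ in every row.

It follows that the matrices of $P_\nu=8q/\theta$ and of

$$P_j-P_{j+1}=\frac4\theta(2q+r_j-r_{j+1})$$

have even integer entries and are diagonally dominant. For $P_\nu$ the dominance is strict. Any such matrix $H$ satisfies

$$z'Hz=\sum_{i<l}|H_{il}|\big(z_i+\mathrm{sign}(H_{il})z_l\big)^2+\sum_i\Big(H_{ii}-\sum_{l\ne i}|H_{il}|\Big)z_i^2,$$

and all weights in this sum are even nonnegative integers. Repeat each linear form according to its weight, using each sign equally often.

We obtain sets $J_0\supseteq J_1\supseteq\dots\supseteq J_\nu$ of size $O(n^2/\theta)$, linear forms $\ell_i$, and affine functions $L_j$ such that

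$$P_j(z)=\sum_{i\in J_j}\ell_i(z)^2+L_j(z),\qquad\sum_{i\in J_j}\ell_i=0. \tag{8}$$

The $\ell_i$ do not depend on $s$, and each has at most two nonzero coefficients, equal to $\pm1$. By strict dominance, every coordinate of $z$ occurs among the $\ell_i$ with $i\in J_\nu$. Choose one occurrence of each, and let $\pi$ extract the corresponding entries of a vector.

**The ball system.** Put $x_i^*=\ell_i(z(s))$, so that $\pi x^*=z(s)$ and $\|x^*\|_\infty\le2s$. For $x\in\mathbb R^{J_j}$, define

$$f_j(x)=\|x\|^2+L_j(\pi x),\qquad\Sigma(x)=\sum_{i\in J_j}x_i,\qquad\phi_i(x)=x_i-\ell_i(\pi x).$$

The constraint functions are, in order:

- **Part I**, with support $J_0$: first $f_0+\Sigma$, then $f_0+\phi_i$ and $f_0-\phi_i$ for each $i\in J_0$, and last $f_0-\Sigma$.
- **Part II**: for $j=1,\dots,\nu$, with support $J_j$, first $f_j$ and then $f_j-\Sigma$.

By (8), all these functions vanish at the restrictions of $x^*$. These restrictions therefore form a solution.

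**Uniqueness.** Take any solution. At each constraint, let $d$ denote its deviation from $x^*$. Let $\Delta$ be the largest value of $\|d\|_\infty$ over all constraints. Each coordinate of $d$ is nonincreasing along the list.

Write $a\lesssim b$ if $a\le b+Cs\Delta$, where $C$ is bounded by a fixed polynomial in $n$ and $1/\theta$, independently of $s$ and of the solution. Write $a\approx b$ if the inequality holds in both directions. For vectors, these relations are coordinatewise.

Each constraint function $G$ is convex and vanishes at $x^*$, so $\nabla G(x^*)'d\le0$. Since $\|x^*\|_\infty\le2s$ and the affine part of $q$ is $-s\sigma_1$, we have

$$\nabla f_j(x^*)'d\approx\frac4\theta\,r_j^0(\pi d),$$

where $r_j^0$ is the linear part of $r_j$ at $s=0$. In particular $r_0^0=r_\nu^0=0$. The other $r_j^0$ are the forms

$$\pm\tau_k,\qquad\pm\Big(\sigma_k-\theta\sum_{l<k}a_{kl}\tau_l\Big). \tag{9}$$

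We now make four deductions.

1. The first constraint of Part I gives $\Sigma(d)\lesssim0$, and the last gives $\Sigma(d)\gtrsim0$. No coordinate increases, so $d\approx\bar d$ throughout Part I, where $\bar d$ is the deviation at its last constraint. The middle constraints then give $\bar d_i\approx\ell_i(\pi\bar d)$ for all $i\in J_0$.

2. By (8), it follows that $\sum_{i\in J_\nu}\bar d_i\approx0$. The last constraint of Part II gives $\sum_{i\in J_\nu}d_i\gtrsim0$. By monotonicity, $d_i\approx\bar d_i$ for $i\in J_\nu$ throughout Part II. In particular, $\pi d\approx\pi\bar d$ there.

3. The constraints $f_j\le0$ now give $r_j^0(\pi\bar d)\lesssim0$ for all $j$. By (9), all $\tau$-coordinates of $\pi\bar d$ are $\approx0$, and then so are all its $\sigma$-coordinates. With the first deduction, this yields $\bar d\approx0$.

4. At the constraint $f_j-\Sigma\le0$, we now have $\Sigma(d)\gtrsim0$, while $d_i\le\bar d_i\approx0$ for every $i\in J_j$. Hence $d\approx0$ there. The deviation at the preceding constraint $f_j\le0$ lies between this one and $\bar d$, so it is also $\approx0$.

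None of these deductions is iterated over the gates, so the constants remain polynomial. We conclude that $\Delta\le Cs\Delta$ for a positive integer $C$ given by a fixed polynomial in $n$ and $1/\theta$. Choosing $s=1/(2C)$ forces $\Delta=0$.

All coefficients of the system are polynomially bounded multiples of $s$, so they can be written in unary. This proves the first assertion.

**Appending the system (6).** We may assume that the supports $S_k$ of (6) are disjoint from $J_0$. For $\tilde x\in\mathbb R^{J_\nu}$, put

$$\psi_k(\tilde x)=f_\nu(\tilde x)-\gamma_k(\pi\tilde x)-3\,\Sigma(\tilde x).$$

After Part II, append for $k=1,\dots,m$ the constraint

$$\|x\|^2+e_k'x+\psi_k(\tilde x)\le0,$$

with support $S_k\cup J_\nu$. Its quadratic part is the squared norm of $(x,\tilde x)$. The result is a ball system with common denominator $4/(s\theta)$.

We have $\psi_k(x^*)=-\gamma_k(z(s))$. Hence any solution of (6) extends to the whole system by taking $\tilde x=x^*$ on $J_\nu$.

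Conversely, in any solution of the whole system, uniqueness and monotonicity give $\tilde x\le x^*$ at every appended constraint. Now $|x_i^*|\le1$, $L_\nu=-8s\sigma_1/\theta$, and the coefficients of $\gamma_k$ lie in $[-1,1]$. Every partial derivative of $\psi_k$ at $x^*$ is therefore at most $2+1-3=0$. By convexity,

$$\psi_k(\tilde x)\ge\psi_k(x^*)=-\gamma_k(z(s)),$$

so the remaining variables solve (6). $\square$

## Appendix B. Proof of Theorem 2

Problem (b) is a special case of (a).

To reduce (a) to (c), observe that the pooled lasso is a convex quadratic program whose minimum is attained. A rational minimizer $\bar\beta$ can therefore be computed in polynomial time (Kozlov et al., 1980). Conditions (2) then consist of rational linear constraints and the inequalities $\|v_t\|^2\le\lambda_2^2w_t^2$. After clearing denominators, they have the form (3).

Problem (c) reduces to (d), because an integer with $L$ binary digits is computed by a circuit of size $O(L)$.

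To reduce (d) to (b), apply Lemma 2, Lemma 3, Theorem 1 and Lemma 4 in this order. Lemma 3 holds for every seed, and in particular for the seed chosen in Theorem 1. Each step takes polynomial time and preserves the answer.

Finally, the output $N$ of a circuit is positive if and only if the single constraint $1-N\le0$ holds, which is an instance of (d). Linear inequalities with circuit coefficients are the case $A_j=0$ of (d). The inequality $\sum_i\sqrt{a_i}\ge k$ holds if and only if the constraints $\zeta_i^2\le a_i$ and $\sum_i\zeta_i\ge k$ are feasible, which is an instance of (c). $\square$
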